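# The matrix-vector cost of small outlying eigenvalues: a dimension threshold for GMRES and a gap between solving and preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsingular preconditioners for nearly incompressible elasticity and poroelasticity leave small outlying eigenvalues for GMRES to handle. We study what such outliers cost any adaptive randomized algorithm that accesses a symmetric matrix of order $n$ only through matrix-vector products, in exact arithmetic. The matrix has at most $m$ eigenvalues in $[\epsilon,1/2]$ and all others in a fixed interval $[1,K]$ with Chebyshev factor $\rho$. For a residual tolerance $\tau\lesssim m^{-3/2}$ and $n\gtrsim (m\log\frac1{\epsilon\tau})^2$, we prove that, up to an explicit error term,

$$
\frac1{|\log\rho|}\Big(\log\frac1{\epsilon\tau}+(m-1)\min\Big\{\log\frac1\epsilon,\ \log\frac{n^{1/4}}{\epsilon^{1/2}}\Big\}\Big)
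$$

products are necessary. GMRES attains this bound when $m=1$ or $n\ge\epsilon^{-2}$. When $n$ and $1/\tau$ are fixed powers of $1/\epsilon$ and $\epsilon\to0$, a new randomized solver attains it below that threshold, up to a relative error $O(m^{-1/2})$. In the same limit, constructing an explicit spectrally equivalent preconditioner requires $\log(n^{1/2}/\epsilon^{1/2})/|\log\rho|$ products per outlier. Hence, for sufficiently many outliers, GMRES is asymptotically optimal exactly when $n$ grows at least like $\epsilon^{-2}$, and solving the system is strictly cheaper than constructing such a preconditioner.

## 1. Introduction

We study the linear system

$$
Ax=b,\qquad \operatorname{spec}(A)\subset[\epsilon,\tfrac12]\cup[1,K], \tag{1.1}
$$

where $A$ is a real symmetric matrix of order $n$, $K>1$ is fixed, and at most $m$ eigenvalues, counted with multiplicity, lie in $[\epsilon,\frac12]$. We call these eigenvalues the outliers and the others the cluster. The class of such matrices is denoted by $\mathcal A(n,m,\epsilon)$. The Chebyshev factor of the cluster is $\rho=(\sqrt K-1)/(\sqrt K+1)$.

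Spectra of this shape arise when a preconditioner ignores a few nearly singular modes. In clamped, nearly incompressible elasticity and poroelasticity, the constant pressure is such a mode. Lee et al. [14] removed it by a correction to the preconditioner. Huang and Wang [12] instead kept the preconditioner nonsingular and left the resulting outlier to GMRES, arguing that spectrally equivalent preconditioners are harder to construct. Their proposal raises three questions. What must a solver pay for each outlier left in place? Is GMRES the best solver for this task? Is it really cheaper to leave the outliers than to remove them?

Upper bounds are classical. Jennings [13] and Axelsson and Lindskog [2] showed that a small outlier delays conjugate gradients by a number of steps proportional to $\log(1/\epsilon)$. Campbell et al. [5] treated GMRES, and Nicolaides [16] introduced deflation. A recent discussion of outliers appears in [1, Section 2.4].

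Lower bounds for deterministic algorithms were established by Nemirovsky [15]. For randomized algorithms, Simchowitz et al. [19] studied eigenvector computation and Braverman et al. [4] studied linear regression. Chewi et al. [7] reduced adaptive queries to block Krylov methods, and Bakshi and Narayanan [3] applied this reduction to low-rank approximation; see also [6, 22]. Dereziński et al. [9] and Shamir [18] obtained the optimal order for linear systems in terms of the condition number. The fine-grained lower bounds in [9, 10] count large outliers, and do not measure the effect of the size of small ones.

In this work we answer the three questions in the matrix-vector model. The answers depend on the dimension. Take $n=\epsilon^{-\vartheta}$ and a residual tolerance $\epsilon^t$, with $\vartheta,t>0$ fixed. Let first $\epsilon\to0$ and then $m\to\infty$. In units of $\log(1/\epsilon)/|\log\rho|$ products, the worst-case costs per outlier are as follows.

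| Task | Cost per outlier |
|---|---|
| Solving with GMRES | $1$ |
| Constructing an explicit spectrally equivalent preconditioner | at least $\frac12+\frac\vartheta2$, with equality for $\vartheta\le2$ |
| Solving with the best possible algorithm | $\min\{1,\frac12+\frac\vartheta4\}$ |

For $\vartheta=1$, for example, GMRES and preconditioner construction both cost $1$, while the optimum is $3/4$.

The term $\vartheta/4$ has a simple source. Deflation filters random vectors until the cluster's contribution to their Galerkin matrix, which starts at order $n$, falls below $\epsilon$. The mean of that contribution is a multiple of the identity and can be subtracted. Only its fluctuation, of order $\sqrt n$, has to be filtered out. A similar subtraction was used for eigenvalue sketching by Swartworth and Woodruff [20].

The main work is to prove that nothing further can be gained. We describe every adaptive algorithm by a matrix Blaschke product, in the sense of Potapov [17], with one elementary factor per product with $A$. A determinant inequality then shows that some outlier direction remains unresolved. Finally, an integration by parts shows that a single unresolved direction prevents the solution of (1.1).

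Section 2 connects (1.1) with poroelasticity and states the results. Section 3 gives the algorithms. Section 4 describes adaptive algorithms by polynomials, and Section 5 proves the lower bounds. Conclusions are drawn in Section 6, and Appendix A contains two auxiliary lemmas.

## 2. Linear systems with outlying eigenvalues

In this section we describe the motivating matrices and the computational model. Throughout, $C$ and $c$ are positive constants that depend only on $K$, and $0<\epsilon,\tau\le1/4$.

### 2.1. Schur complements in elasticity and poroelasticity

Consider the three-field discretization of Biot's model in [12, Section 4]. Let $A_1$, $B^\circ$, $M_p^\circ$ and $\tilde D$ be its vector Laplacian, divergence, pressure mass and flow matrices. Let $\lambda,\mu$ be the Lamé constants, $\alpha$ the Biot–Willis constant, and $\epsilon_0=\mu/(\lambda+\mu)$. Eliminating the displacement and the fluid pressure, and scaling by the mass matrix, gives

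$$
S=S_0+\epsilon_0\hat D(\hat D+\epsilon_0I)^{-1}, \tag{2.1}
$$

where

$$
S_0=(M_p^\circ)^{-1/2}B^\circ A_1^{-1}(B^\circ)^T(M_p^\circ)^{-1/2},\qquad
\hat D=\frac{\mu}{\alpha^2}(M_p^\circ)^{-1/2}\tilde D(M_p^\circ)^{-1/2}.
$$

For elasticity, the last term of (2.1) is $\epsilon_0I$. The matrix $\hat D$ is symmetric positive definite (SPD). The nonzero eigenvalues of $S_0$ lie in $[\beta^2,d]$, where $\beta$ is the inf-sup constant and $d$ the space dimension. The kernel of $S_0$ has dimension $m=1$ for one clamped body, and dimension $m$ for $m$ separately clamped compartments.

**Proposition 2.1.** *Let $\epsilon_0\le\beta^2/2$. A matrix of the form (2.1), with the properties just listed, has $m$ eigenvalues in $(0,\epsilon_0)$ and all others in $(\beta^2,d+\epsilon_0)$. Conversely, every symmetric matrix with $m$ eigenvalues in $(0,\epsilon_0)$ and all others in $(\beta^2,d]$ has this form for suitable $S_0$ and $\hat D$.*

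*Proof.* The last term of (2.1) has its spectrum in $(0,\epsilon_0)$, so the first statement follows from Weyl's inequalities. For the converse, let $T$ equal $S$ on the eigenspace of the $m$ small eigenvalues, and a sufficiently small positive multiple of $I$ on its orthogonal complement. Take $S_0=S-T$ and $\hat D=\epsilon_0T(\epsilon_0I-T)^{-1}$. ∎

Thus $\beta^{-2}S$ is of type (1.1). Conversely, the test matrices in our lower bounds have this algebraic form, with $K=d/\beta^2$ and $\epsilon_0=O(m^3\epsilon)$.

### 2.2. Computational model and main results

An algorithm knows $n,m,\epsilon,K,\tau$ and $b$. It chooses vectors $v_1,v_2,\dots$ adaptively, possibly at random, and receives $Av_1,Av_2,\dots$. All other computation is free and exact, and all choices are measurable. We consider three worst-case counts over $\mathcal A(n,m,\epsilon)$.

- $k_{\rm sol}$ is the least number of products with which an algorithm returns $x$ satisfying $\|b-Ax\|\le\tau\|b\|$, with probability at least $2/3$ for every $A$ and $b$.
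- $k_{\rm GM}$ is the number of steps that unrestarted GMRES, started from zero, needs for the same tolerance.
- $k_{\rm pre}(\chi)$ is the least number of products with which an algorithm returns an SPD matrix $P$ satisfying $\lambda_{\max}(P^{-1}A)\le\chi\,\lambda_{\min}(P^{-1}A)$, with probability at least $2/3$ for every $A$.

The matrix $P$ is explicit, so applying it requires no further access to $A$. Set

$$
\varpi=\min\Big\{\log\frac1\epsilon,\ \log\frac{n^{1/4}}{\epsilon^{1/2}}\Big\},\qquad
\mathcal L=\log\frac1{\epsilon\tau}+(m-1)\varpi .
$$

**Theorem 2.1.** *Let $N=m\log\frac1{\epsilon\tau}$.*

*(a) If $n\ge CN^2$ and $\tau\le cm^{-3/2}$, then*

$$
k_{\rm sol}|\log\rho|\ge\mathcal L-Cm\log N .
$$

*(b) If $m=1$ or $n\ge\epsilon^{-2}$, then $k_{\rm GM}|\log\rho|\le\mathcal L+Cm$. In all cases,*

$$
k_{\rm sol}|\log\rho|\le\mathcal L+Cm\log N+C\Big(m\log\frac1\epsilon\,\log\frac1{\epsilon\tau}\Big)^{1/2}.
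$$

*(c) Under the assumptions of (a),*

$$
k_{\rm GM}|\log\rho|=\log\frac1\tau+m\log\frac1\epsilon+O(m\log N).
$$

**Theorem 2.2.** *Let $N=m\log(n/\epsilon)$. If $n\ge CN^2$ and $1\le\chi\le1/(2\epsilon)$, then*

$$
k_{\rm pre}(\chi)|\log\rho|\ge\frac m2\log\frac n{\chi\epsilon}-Cm\log N .
$$

*If $n\le\epsilon^{-2}$ and $\chi\ge(K+3)^2$, then*

$$
k_{\rm pre}(\chi)|\log\rho|\le\frac m2\log\frac n\epsilon+Cm\log N .
$$

To obtain the table in Section 1, take $n=\lfloor\epsilon^{-\vartheta}\rfloor$, $\tau=\epsilon^t$ and a fixed $\chi\ge(K+3)^2$. For fixed $m$, the terms $m\log N$ are $o(\log\frac1\epsilon)$. The square root in (b) equals $\sqrt{m(1+t)}\,\log\frac1\epsilon$, which vanishes per outlier as $m\to\infty$.

These are worst-case statements about $b$. If the outlier component of $b$ is at most $\tau\|b\|/2$, the tolerance can be reached at a cost independent of $\epsilon$. There is therefore no conflict with bounded iteration counts observed for particular right-hand sides, as in [12].

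## 3. Upper bounds

In this section we prove the upper bounds in both theorems.

### 3.1. GMRES

On $\Omega=\overline{\mathbb C}\setminus[1,K]$, define $\zeta(z)$ by

$$
z=\frac{K+1}2-\frac{K-1}4\big(\zeta+\zeta^{-1}\big),\qquad|\zeta|<1 .
$$

This function is analytic, satisfies $\zeta(0)=\rho$, and has its only zero, a simple one, at infinity. The normalized Chebyshev polynomial of the cluster is

$$
\varphi_\ell=\frac{\zeta^\ell+\zeta^{-\ell}}{\rho^\ell+\rho^{-\ell}} .
$$

It satisfies $|\varphi_\ell|\le2\rho^\ell$ on $[1,K]$ and $0<\varphi_\ell\le1$ on $[0,1]$.

The residual polynomial $\varphi_\ell(z)\prod_i(1-z/\lambda_i)$, with the product taken over the outliers, is at most $2\rho^\ell(K/\epsilon)^m$ in modulus on the spectrum. This gives the classical bound [2, 13]

$$
k_{\rm sol}|\log\rho|\le k_{\rm GM}|\log\rho|\le\log\frac1\tau+m\log\frac1\epsilon+Cm. \tag{3.1}
$$

It proves Theorem 2.1(b) when $m=1$ or $n\ge\epsilon^{-2}$.

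### 3.2. Filtered random vectors and an explicit preconditioner

Let $\Pi$ be the spectral projector of $A$ onto the outliers.

**Lemma 3.1.** *Let $N\ge2$, $a\ge1$ and $t\in[\epsilon^3,1]$, and let $\ell$ be the least integer with $\rho^{2\ell}\le tN^{-a}$. Let $G$ be a standard Gaussian $n\times s$ matrix, $s\in\{m,m+1\}$, and put $Y=\varphi_\ell(A)G$. With probability at least $0.9$, we have $\|G\|^2\le Cns$, the matrix $A^{1/2}\Pi Y$ has range $\operatorname{ran}\Pi$, and its nonzero squared singular values are at least*

$$
\lambda_*=c\,\epsilon\,m^{-3}N^{-0.3a}.
$$

*Proof.* The bound on $G$ follows from Markov's inequality.

In an orthonormal outlier eigenbasis, $\Pi G$ is a standard Gaussian matrix $\Gamma$ with at most $m$ rows. With probability at least $0.95$, every row is at distance at least $c/m$ from the span of the others. The sum of the inverse squares of these distances is $\|\Gamma^+\|_F^2$. Hence $\Gamma\Gamma^T\ge cm^{-3}I$.

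For $0\le z\le1/2$ we have $\log(1/\zeta(z))=2\operatorname{arcsinh}\sqrt{(1-z)/(K-1)}$. By concavity of $\operatorname{arcsinh}$, $\zeta(z)\le\rho^{\sqrt{1-z}}$. Since $1-\sqrt{1-z}\le0.6z$ and $\rho^{2\ell}\ge\rho^2\epsilon^3N^{-a}$, we get

$$
z\varphi_\ell(z)^2\ge\tfrac14z\,\rho^{1.2\ell z}\ge cN^{-0.3a}z\,\epsilon^{2z}.
$$

The function $z\epsilon^{2z}$ is log-concave and is at least $\epsilon/3$ at both ends of $[\epsilon,\frac12]$. The claim follows. ∎

*Proof of the upper bound in Theorem 2.2.* Apply the lemma with $s=m$ and $t=\epsilon/n$, and set

$$
P^{-1}=I+Y(Y^TAY)^+Y^T .
$$

This takes $m(\ell+1)$ products, and $\lambda_{\max}(P^{-1}A)\le K+1$. Moreover,

$$
u^TPu=\min_y\big(\|u-Yy\|^2+\|Yy\|_A^2\big).
$$

Choose $y$ with $\Pi Yy=\Pi u$ and $\|y\|^2\le\|\Pi u\|_A^2/\lambda_*$. For a large constant $a$,

$$
\|(I-\Pi)Yy\|^2\le Cns\rho^{2\ell}\|y\|^2\le\|\Pi u\|_A^2 .
$$

Hence $\|u-Yy\|^2\le2\|u\|_A^2$ and $\|Yy\|_A^2\le(K+1)\|u\|_A^2$. Thus $P\le(K+3)A$. ∎

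### 3.3. A solver based on a shifted Galerkin matrix

We now prove Theorem 2.1(b) for $n\le\epsilon^{-2}$. Put

$$
\Delta=\Big(\frac1m\log\frac1\epsilon\,\log\frac1{\epsilon\tau}\Big)^{1/2}.
$$

If $N\ge1/\epsilon$ or $\Delta\ge\log(1/\epsilon)$, the result follows from (3.1). Assume that neither holds.

**Setup.** Apply Lemma 3.1 with $s=m+1$, $t=e^{-\Delta}\epsilon/\sqrt n$ and a large constant $a$. Compute $B=Y^TAY$ with $s(\ell+1)$ products, and define

$$
T=\big(B-\lambda_{\min}(B)I+3\delta I\big)^{-1},\qquad \delta=C s\sqrt n\,\rho^{2\ell}. \tag{3.2}
$$

To analyze $T$, write

$$
B=B_o+G^TFG,\qquad B_o=Y^T\Pi A\Pi Y,\qquad F=(I-\Pi)A\varphi_\ell(A)^2 .
$$

A Gaussian moment calculation gives

$$
\mathbb E\|G^TFG-(\operatorname{tr}F)I\|_F^2=s(s+1)\|F\|_F^2\le16K^2s(s+1)\,n\rho^{4\ell}.
$$

So $\|G^TFG-(\operatorname{tr}F)I\|\le\delta$ with probability at least $0.9$. We work on this event and that of Lemma 3.1.

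The matrix $B_o$ is positive semidefinite and singular, because $s>m$. Therefore $|\lambda_{\min}(B)-\operatorname{tr}F|\le\delta$, and

$$
B_o+\delta I\le T^{-1}\le B_o+5\delta I .
$$

The singular value decomposition of $A^{1/2}\Pi Y$ now gives

$$
(1-5\delta/\lambda_*)\Pi\le A^{1/2}\Pi YTY^T\Pi A^{1/2}\le\Pi .
$$

For large $a$ we have $5\delta/\lambda_*\le e^{-\Delta}/2$. Hence the matrix $Q=\Pi YTY^T\Pi+A^{-1}(I-\Pi)$ satisfies $\|I-QA\|_A\le e^{-\Delta}/2$.

**Iteration.** A function analytic in a complex neighborhood of $[0,\frac12]\cup[1,K]$ can be approximated on that set by polynomials with an error that decays geometrically in the degree. This is the Bernstein–Walsh theorem [21]. For any constant $C'$, there are thus polynomials $u,v$ of degree $O(\log\frac1\epsilon)$, independent of $A$, with

$$
\|u(A)-\Pi\|+\|v(A)-A^{-1}(I-\Pi)\|\le\epsilon^{C'}.
$$

The quantities $\|Y\|$, $\|T\|$ and $e^{\Delta}$ are all bounded by fixed powers of $1/\epsilon$. For large $C'$, the matrix

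$$
\hat Q=u(A)\,YTY^T\,u(A)+v(A)
$$

therefore satisfies $\|I-\hat QA\|_A\le e^{-\Delta}$.

Starting from zero, iterate $x\leftarrow x+\hat Q(b-Ax)$. After $i$ sweeps the relative residual is at most $\sqrt{K/\epsilon}\,e^{-i\Delta}$. Each sweep takes $O(\log\frac1\epsilon)$ products. The total count $k$ satisfies

$$
k|\log\rho|\le(m+1)\Big(\varpi+\frac\Delta2+C\log N\Big)+C\log\frac1\epsilon\Big(1+\frac1\Delta\log\frac1{\epsilon\tau}\Big).
$$

Since $\varpi\le\log\frac1\epsilon\le m\Delta$, this is at most $\mathcal L+Cm\log N+Cm\Delta$. This proves Theorem 2.1(b). ∎

The vectors $Y$ in (3.2) need not be accurate enough for deflation. The remaining filtering is applied to a single combination of them in each sweep, and not to all $m+1$ columns.

## 4. Polynomial description of adaptive algorithms

In this section we replace an arbitrary algorithm by a sequence of spaces of vector polynomials.

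### 4.1. Polynomial strategies

Let $\Lambda$ be symmetric and $G=[g_0,\dots,g_{s-1}]$. For $p(z)=\sum_ip_iz^i$ with $p_i\in\mathbb R^s$, write

$$
G*p=\sum_i\Lambda^iGp_i,\qquad\langle p,q\rangle=(G*p)^T(G*q).
$$

We write $e_0$ for the first coordinate vector, so that $G*e_0=g_0$.

A *polynomial strategy* starts from the space of constants $\mathcal S_0=\mathbb R^s$. At step $j$ it chooses $p_j\in\mathcal S_{j-1}$, using only an independent random seed and the restriction of $\langle\cdot,\cdot\rangle$ to $\mathcal S_{j-1}$. It then sets

$$
\mathcal S_j=\mathcal S_{j-1}+\operatorname{span}\{zp_j\}.
$$

The next lemma refines the reduction of [7]. It keeps the number of products, where a full block Krylov simulation would square it.

**Lemma 4.1.** *Let $(\Lambda,g_0)$ be random with $g_0\ne0$, and let $U$ be an independent Haar orthogonal matrix. Suppose that an algorithm, run on $A=U\Lambda U^T$ and $b=Ug_0$, queries $v_1,\dots,v_k$ and then outputs $v_{k+1},\dots,v_{s-1}$. Let $g_1,\dots,g_{s-1}$ be independent standard Gaussian vectors, independent of $(\Lambda,g_0)$. Then there are a $k$-step polynomial strategy and random elements $p_{k+1},\dots,p_{s-1}\in\mathcal S_k$ such that $(\Lambda,g_0,(G*p_i)_i)$ and $(\Lambda,g_0,(U^Tv_i)_i)$ have the same law.*

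*Proof.* We generate $U$ only as it is needed. We maintain a subspace $\mathcal K$, spanned by vectors $G*p$ with known $p$ in the current polynomial space, and the restriction $U_0$ of $U$ to $\mathcal K$. Conditionally on the past, $U$ is Haar distributed among the orthogonal extensions of $U_0$. Initially $\mathcal K=\operatorname{span}\{g_0\}$, and the direction of $b$ is drawn from the seed.

Suppose that $v_j\notin U_0\mathcal K$, and let $u$ be its normalized component orthogonal to $U_0\mathcal K$. Then $U^Tu$ is uniform on the unit sphere of $\mathcal K^\perp$. We realize it as the normalized projection of an unused Gaussian vector onto $\mathcal K^\perp$, and extend $\mathcal K$ and $U_0$. In either case we now have $v_j=U_0(G*p_j)$ for some $p_j$ in the current polynomial space.

To answer a query, consider $G*(zp_j)=\Lambda(G*p_j)$. If it has a nonzero component orthogonal to $\mathcal K$, then $U$ maps the direction of that component to a uniform unit vector orthogonal to $U_0\mathcal K$. We draw this vector from the seed, extend $\mathcal K$ and $U_0$, and return $U_0(G*(zp_j))$.

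Each operation preserves the conditional law of $U$ and uses only permitted inner products. ∎

### 4.2. One Blaschke factor per product

Let $\mathcal M_j$ be the span of the matrix polynomials $pq^T+qp^T$ with $p,q\in\mathcal S_j$.

**Lemma 4.2.** *There are real unit vectors $w_j$, depending only on $p_1,\dots,p_j$, such that the matrix functions*

$$
\Psi_0=I,\qquad\Psi_j=\big(I-w_jw_j^T+\zeta\,w_jw_j^T\big)\Psi_{j-1}
$$

*satisfy, for all $p\in\mathcal S_j$ and $f\in\mathcal M_j$,*

$$
\sup_\Omega\|\Psi_jp\|\le\max_{[1,K]}\|p\|,\qquad
\sup_\Omega\|\Psi_jf\Psi_j^T\|\le\max_{[1,K]}\|f\|. \tag{4.1}
$$

*Moreover, $\det\Psi_j=\zeta^j$, $\|\Psi_j\|\le1$, and $\|\Psi_j\Psi_k^{-1}\|\le|\zeta|^{-(k-j)}$ for $j\le k$.*

*Proof.* We show by induction that $\Psi_jp$ is analytic at infinity for every $p\in\mathcal S_j$. Put $h=\Psi_{j-1}p_j$, and choose $w_j$ so that the real vector $h(\infty)$ is a multiple of it. Then

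$$
\Psi_j(zp_j)=z(I-w_jw_j^T)h+z\zeta\,w_jw_j^Th .
$$

The first term is bounded at infinity because $(I-w_jw_j^T)h(\infty)=0$. The second is bounded because $\zeta$ vanishes there. Elements of $\mathcal S_{j-1}$ remain bounded as well.

Each factor of $\Psi_j$ has singular values $1,\dots,1,|\zeta|$ and determinant $\zeta$, which gives the last assertions. The maximum principle gives (4.1). ∎

### 4.3. Test matrices

Fix $k\ge1$ and $s\ge k+1$. Let $z_1,\dots,z_J$, with $J=2k+1$, be the zeros of the Chebyshev polynomial of degree $J$ on $[1,K]$. We use

$$
\Lambda=\Lambda_o\oplus z_1I_\nu\oplus\dots\oplus z_JI_\nu, \tag{4.2}
$$

where $\Lambda_o$ is the outlier block.

It suffices that the order of $\Lambda$ be at most $n$. Indeed, we can append a block $KI$ to $A$ and zeros to $b$, and then truncate the returned vector or matrix.

Let $\Gamma$ be the rows of $G$ belonging to $\Lambda_o$, with first column $\gamma_0$. Let $G_l$ be the rows belonging to $z_l$. We always take the cluster part of $g_0$ to be standard Gaussian, so the matrices $W_l=G_l^TG_l$ are independent Wishart matrices. With $\Gamma*p=\sum_i\Lambda_o^i\Gamma p_i$,

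$$
\langle p,q\rangle=\sum_lp(z_l)^TW_l\,q(z_l)+(\Gamma*p)^T(\Gamma*q). \tag{4.3}
$$

By discrete orthogonality, the squares of the Lagrange basis polynomials at these nodes sum to at most $2$ on $[1,K]$. So every vector or matrix polynomial of degree less than $J$ satisfies

$$
\max_{[1,K]}\|f\|^2\le2\sum_l\|f(z_l)\|^2. \tag{4.4}
$$

We shall always have $\nu\ge C_1s$ for a large absolute constant $C_1$. The estimate $\Pr\{\sigma_{\min}(G_l)\le\sqrt\nu-\sqrt s-t\}\le e^{-t^2/2}$ from [8] then shows that all $W_l\ge\frac\nu2I$ with probability at least $0.98$. On that event,

$$
\max_{[1,K]}\|p\|^2\le\frac4\nu\sum_lp(z_l)^TW_l\,p(z_l),\qquad p\in\mathcal S_k. \tag{4.5}
$$

## 5. Lower bounds

In this section we treat preconditioner construction first, then a single outlier, and finally several outliers.

### 5.1. Preconditioner construction

*Proof of the lower bound in Theorem 2.2.* Put $k=k_{\rm pre}(\chi)+1$. We may assume $k\le CN$, since otherwise there is nothing to prove. In (4.2), take $\Lambda_o=\epsilon I_m$ and $\nu=\lfloor(n-m)/J\rfloor$. Let $g_0$ be standard Gaussian. As outputs in Lemma 4.1, take orthonormal eigenvectors for the $m$ smallest eigenvalues of $P$. Thus $s=k+m+1$.

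With positive probability, the algorithm succeeds, (4.5) holds, and $\|\Gamma\|^2\le Cms$. Scale $P$ so that $P\le A\le\chi P$. Every vector $v$ in the output space satisfies $v^TAv\le\chi\epsilon\|v\|^2$. Its cluster part therefore has squared norm at most $\chi\epsilon\|v\|^2\le\|v\|^2/2$.

It follows that every unit vector $u\in\mathbb R^m$ is the outlier part of an output-space vector $G*p$ with $p\in\mathcal S_k$ and $\|G*p\|^2\le2$. Put $Z=\Gamma\Psi_k(\epsilon)^{-1}$. By (4.1) and (4.5),

$$
u=Z\,\Psi_k(\epsilon)p(\epsilon),\qquad\|\Psi_k(\epsilon)p(\epsilon)\|^2\le8\chi\epsilon/\nu .
$$

Hence $ZZ^T\ge\frac{\nu}{8\chi\epsilon}I$.

On the other hand, all singular values of $\Psi_k(\epsilon)^{-1}$ are at least $1$, and their product is $\zeta(\epsilon)^{-k}\le\rho^{-k}$. Thus

$$
\Big(\frac\nu{8\chi\epsilon}\Big)^m\le\det(ZZ^T)\le(Cms)^m\rho^{-2k}.
$$

Since $\nu\ge n/(CN)$, taking logarithms completes the proof. ∎

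### 5.2. One outlier

From now on we assume the hypotheses of Theorem 2.1(a). Let $k=k_{\rm sol}+1$, and make the solver's answer its last query. By (3.1), $k\le CN$. Set $s=k+1$ and $R=1/(4k)$.

Let $n\ge C_0N^2$, with $C_0$ large, and put

$$
n_0=\min\{n,\max\{\epsilon^{-2},C_0N^2\}\},\qquad\nu=\lfloor(n_0-m)/J\rfloor .
$$

Then

$$
\nu\ge C_1s,\qquad J\nu\ge m,\qquad\epsilon\sqrt\nu\le N^C,\qquad\tfrac12\log(\sqrt\nu/\epsilon)\ge\varpi-C\log N. \tag{5.1}
$$

The residual polynomial $r=e_0-zp_k$ belongs to $\mathcal S_k$ and satisfies $r(0)=e_0$. Success means $\|G*r\|\le\tau\|g_0\|$.

Suppose that the solver succeeds, (4.5) holds, and $\|g_0\|^2\le CJ\nu$. Then $\|r\|\le C\tau\sqrt J$ on $[1,K]$. Also $|\zeta(z)|\ge\rho e^{-C|z|}$ for $|z|\le1/2$. Lemma 4.2 therefore gives

$$
\|\Gamma*r\|\le C\tau\sqrt{J\nu},\qquad
\sup_{|z|\le2R}\|\Psi_jr\|\le C\tau\sqrt J\,\rho^{-(k-j)}\quad(0\le j\le k). \tag{5.2}
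$$

**Proposition 5.1.** *We have $k|\log\rho|\ge\log\frac1{\epsilon\tau}-C\log N$.*

*Proof.* Use a single outlier $\Lambda_o=\epsilon$, with $\gamma_0=\sqrt{J\nu}$. With positive probability, (5.2) holds and $\|\Gamma\|\le C\sqrt{J\nu}$. We have $\Gamma r(0)=\sqrt{J\nu}$ and, for small $\tau$, $|\Gamma r(\epsilon)|\le\frac12\sqrt{J\nu}$. Hence $\|r(\epsilon)-r(0)\|\ge c$.

If $\epsilon\le R$, Cauchy's estimate and (5.2) with $j=0$ give

$$
c\le C(\epsilon/R)\,\tau\sqrt J\,\rho^{-k}.
$$

If $\epsilon>R$, the same inequality follows from $\|r(0)\|=1$. ∎

### 5.3. A determinant inequality

In the rest of this section, Taylor series are written as $F=\sum_iF_i(z/R)^i$. Put $E=\Lambda_o/R$ and assume $\|E\|\le\eta\le1/2$. For an $m\times s$ matrix $Z$, define

$$
Z*F=\sum_iE^iZF_i .
$$

This agrees with the earlier notation, and $(Z*F)*F'=Z*(FF')$.

Let $\mathcal H$ be the space of series $h$ with coefficients in $\mathbb R^s$ and norm $\|h\|^2=\sum_i\|h_i\|^2$. By Parseval's identity, $\|h\|\le\sup_{|z|\le R}\|h(z)\|$.

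Fix $j\le k$, write $\Psi=\Psi_j$, and define

$$
Z=\Gamma*\Psi^{-1},\qquad\mathcal Ch=Z*h,\qquad X=\mathcal C\mathcal C^T=\sum_{i\ge0}E^iZZ^TE^i. \tag{5.3}
$$

Then $\Gamma*p=\mathcal C(\Psi p)$. The eigenvalues of $X$ measure how strongly the algorithm has amplified the different outlier directions.

**Lemma 5.1.** *The eigenvalues $\xi_1,\dots,\xi_m$ of $X$ satisfy*

$$
\prod_{i=1}^m\frac{1+\xi_i}{1+\eta^2\xi_i}\le\rho^{-2j}\det(I+\Gamma\Gamma^T).
$$

*Proof.* For $v\in\mathbb R^s$, write $\Psi v=\Psi(0)v+(z/R)h$. Since $\Psi$ is contractive,

$$
\|h\|^2\le\|v\|^2-\|\Psi(0)v\|^2 .
$$

Applying $\mathcal C$ to the decomposition gives

$$
u:=Z\Psi(0)v=\Gamma v-E\mathcal Ch .
$$

The operator $[I,\,-E\mathcal C]$ times its adjoint equals $I+EXE$. Therefore

$$
u^T(I+EXE)^{-1}u\le\|\Gamma v\|^2+\|h\|^2 .
$$

Combining the two inequalities, we obtain

$$
\Psi(0)^T\big(I+Z^T(I+EXE)^{-1}Z\big)\Psi(0)\le I+\Gamma^T\Gamma .
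$$

Take determinants and use $X=ZZ^T+EXE$ and $\det\Psi(0)=\rho^j$. This gives

$$
\frac{\det(I+X)}{\det(I+EXE)}\le\rho^{-2j}\det(I+\Gamma\Gamma^T).
$$

Finally, $\det(I+EXE)=\det(I+X^{1/2}E^2X^{1/2})\le\det(I+\eta^2X)$. ∎

### 5.4. Several outliers

Let $a$ be a large constant. Until it is fixed, the constants $C$ do not depend on it. If $m=1$ or $\varpi\le2a\log N$, Proposition 5.1 proves Theorem 2.1(a). We may thus assume that $m\ge2$ and $\epsilon\le N^{-2a}$.

Put $d_m=m(m+1)/2$. Let $H$ be a random symmetric $m\times m$ matrix with density $f_H$ proportional to $(1-\operatorname{tr}H)^{d_m}$ on

$$
\mathcal D=\{H\ge0,\ \operatorname{tr}H\le1\}.
$$

Shifting $H$ by $\delta I$ and rescaling shows that

$$
\Pr\{\lambda_{\min}(H)<\delta\}=1-(1-m\delta)^{2d_m}\le2md_m\delta\qquad(0<\delta\le1/m). \tag{5.4}
$$

We take

$$
\Lambda_o=100m^3\epsilon H,\qquad\gamma_0\sim\mathcal N(0,\sigma^2I_m),\qquad\sigma^2=J\nu/m\ge1,
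$$

with $H$, $\Gamma$ and $W=(W_1,\dots,W_J)$ independent. Thus $E=\eta H$ with $\eta=400km^3\epsilon$. By (5.4), all outliers are at least $\epsilon$ with probability at least $0.98$. For large $a$, they are all at most $1/2$.

Define the thresholds

$$
\xi=N^{-a}\frac{\sqrt\nu}\epsilon,\qquad
\omega=N^{-a/4}\frac{\sqrt\nu}{\eta\sqrt\xi},\qquad
\sigma_0=\frac\sigma{64m}.
$$

By (5.1),

$$
\max\Big\{\eta,\ \eta^2\xi,\ \frac{\eta\xi}{\sqrt\nu}\Big\}\le N^{C-a},\qquad\omega\ge N^{a/4-C}. \tag{5.5}
$$

For a fixed step $j\le k$, put

$$
\Upsilon=\inf\{\|\mathcal Ch\|:\ h\in\mathcal H,\ \|h\|\le\omega,\ h(0)=\Psi(0)e_0\}.
$$

The admissible set contains $\Psi e_0$. By (5.2), a solver that succeeds soon after step $j$ makes $\Upsilon$ small. The next lemma shows that this is unlikely while any eigenvalue of $X$ is at most $\xi$.

**Lemma 5.2.** *If $a$ is large enough, then for every polynomial strategy and every deterministic $j\le k$,*

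$$
\Pr\{\lambda_{\min}(X)\le\xi,\ \Upsilon\le\sigma_0\}\le\tfrac14 .
$$

The proof moves $H$ along the unresolved directions, toward matrices that are singular. The idea of hiding a nearly singular block comes from [4], and the integration by parts is of van Trees type [11].

*Proof.* Fix the seed.

**Step 1: coordinates.** Identify a symmetric matrix polynomial $f$ of degree less than $J$ with the tuple $(f(z_l))_l$. Give these tuples the Frobenius inner product. By (4.3), the strategy reads linear functionals of $V=W+\theta$, where $\theta=\theta(H,\Gamma)$ represents the functional

$$
\theta(f)=\sum_i\operatorname{tr}(f_i\Gamma^TE^i\Gamma).
$$

Specifically, the inner products on $\mathcal S_i$ are determined by the orthogonal projection $P_{\mathcal M_i}V$.

Choose orthonormal coordinates for $V$ adaptively, spanning $\mathcal M_0,\mathcal M_1,\dots,\mathcal M_j$ in turn and then the orthogonal complement. By Lemma A.2, this preserves Lebesgue measure. Write $\mathcal M=\mathcal M_j$, and let $y$ be the coordinates belonging to $\mathcal M$. They determine $\mathcal M$, $\Psi$ and $V'=P_{\mathcal M}V$.

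We make two further substitutions. First, replace $P_{\mathcal M^\perp}V$ by $W''=P_{\mathcal M^\perp}(V-\theta)$, which is a translation. Second, replace $\Gamma$ by $Z$, using $\Gamma=Z*\Psi$. In an eigenbasis of $\Lambda_o$, this multiplies the $i$th row of $Z$ by $\Psi(\lambda_i)$. Its Jacobian is therefore $(\det\zeta(RE))^j$.

In the variables $(y,W'',Z,H)$, the joint density is $f_H(H)F$, where

$$
F=(\det\zeta(RE))^j\;f_\Gamma(Z*\Psi)\;f_W(V'+W''-P_{\mathcal M}\theta). \tag{5.6}
$$

Here $f_\Gamma$ and $f_W$ are the densities of $\Gamma$ and $W$. By Lemma A.1, $F$ is continuously differentiable in $H$.

**Step 2: a vector field.** Hold $(y,W'',Z)$ fixed and define

$$
\Phi(H)=(I+X/\xi)^{-1}.
$$

Then $0<\Phi\le I$, $\|\Phi X\|\le\xi$ and $\|\Phi^{1/2}\mathcal C\|^2\le\xi$. A dot denotes the derivative with respect to $H$ in the direction $\Phi$, so that $\dot E=\eta\Phi$. We need four estimates.

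(i) Let $h^{(i)}$ be the series with coefficients $h_i,h_{i+1},\dots$. Termwise differentiation gives

$$
\dot{\mathcal C}h=\eta\sum_{i\ge0}E^i\Phi\,\mathcal Ch^{(i+1)},
$$

so $\|\dot{\mathcal C}\|\le2\eta\sqrt\xi$. We have $\Gamma v=\mathcal C(\Psi v)$, and the admissible set in the definition of $\Upsilon$ does not depend on $H$. Hence $\Upsilon$ is Lipschitz in $H$, and almost everywhere

$$
\|\dot\Gamma\|\le2\eta\sqrt\xi,\qquad|\dot\Upsilon|\le2\eta\sqrt\xi\,\omega .
$$

(ii) Let $f\in\mathcal M$ have norm $1$, and put $\tilde f=\Psi f\Psi^T$. By (4.1), (4.4) and Cauchy's estimate on the unit disk, $\|\tilde f_i\|\le\sqrt2\,2^{-i}$. Evaluating row by row in an eigenbasis of $E$ gives $\theta(f)=\sum_i\operatorname{tr}(\tilde f_iZ^TE^iZ)$. Consequently

$$
\dot\theta(f)=\eta\sum_{i,i'\ge0}\operatorname{tr}\big(\tilde f_{i+i'+1}Z^TE^i\Phi E^{i'}Z\big).
$$

Since $\|\Phi^{1/2}E^iZ\|_F^2\le\operatorname{tr}(\Phi X)\le m\xi$, we obtain $\|P_{\mathcal M}\dot\theta\|\le3m\eta\xi$.

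(iii) The logarithmic derivative of the first factor in (5.6) is at most $Cm\eta$ in modulus. For the second factor, use (i) and the Gaussian density of $\Gamma$, whose variances are at least $1$. For the third, use (ii) and Lemma A.1. Together these give

$$
\mathbb E|\dot F/F|\le Cm\eta+2m\sqrt s\,\eta\sqrt\xi+3m\eta\xi\,s\sqrt{J/\nu}.
$$

(iv) Differentiate $X=ZZ^T+EXE$ in an arbitrary symmetric direction $H'$. The resulting derivative of $\Phi$ is

$$
-\frac\eta\xi\sum_{i\ge0}\big(P_iH'Q_i^T+Q_iH'P_i^T\big),\qquad P_i=\Phi E^i,\quad Q_i=\Phi E^{i+1}X .
$$

On symmetric matrices, the map $H'\mapsto PH'Q^T+QH'P^T$ has trace $\operatorname{tr}P\operatorname{tr}Q+\operatorname{tr}(PQ)$. By cyclicity of the trace and $\|X\Phi\|\le\xi$, the $i$th such trace is at most $2m^2\xi\eta^{2i+1}$ in modulus. Hence $|\operatorname{div}_H\Phi|\le4m^2\eta^2$.

**Step 3: integration by parts.** Define the cutoffs

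$$
\psi=\min\{1,(2-\Upsilon/\sigma_0)_+\},\qquad\psi_\delta=\min\{1,\lambda_{\min}(H)/\delta\}.
$$

The vector field $(1-\operatorname{tr}H)\,\psi\,\psi_\delta\,f_H\,F\,\Phi$ is Lipschitz on $\mathcal D$ and vanishes on its boundary. Its divergence therefore integrates to zero.

Integrate this identity over $(y,W'',Z)$. Since $\Phi\le I$, we have $|\dot\psi_\delta|\le\delta^{-1}\mathbf 1\{\lambda_{\min}(H)<\delta\}$. Thus

$$
(d_m+1)\,\mathbb E[\psi\psi_\delta\operatorname{tr}\Phi]\le\frac1\delta\Pr\{\lambda_{\min}(H)<\delta,\ \Upsilon<2\sigma_0\}+\mathcal E, \tag{5.7}
$$

where

$$
\mathcal E=\mathbb E\big(|\dot\psi|+|\operatorname{div}_H\Phi|+|\dot F/F|\big).
$$

By Step 2 and (5.5), $\mathcal E\le N^{C-a/4}$. This is at most $1/16$ for large $a$.

**Step 4: the boundary term.** Let $v$ be a unit eigenvector for $\lambda_{\min}(H)$. If $\Upsilon<2\sigma_0$, choose an admissible $h$ with $\|\mathcal Ch\|<2\sigma_0$. Write $h-\Psi e_0=(z/R)h'$, where $\|h'\|\le\omega+1$. Since $\gamma_0=\mathcal C(\Psi e_0)$,

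$$
v^T\gamma_0=v^T\mathcal Ch-\eta\lambda_{\min}(H)\,v^T\mathcal Ch'.
$$

Also $\|\mathcal C\|\le C\rho^{-j}\|\Gamma\|$, because $\mathcal Ch=\Gamma*(\Psi^{-1}h)$. On the event in (5.7), therefore,

$$
|v^T\gamma_0|\le2\sigma_0+\delta M\|\Gamma\|,
$$

where $M$ is deterministic and independent of $\delta$.

Conditionally on $H$, the variable $v^T\gamma_0$ is $\mathcal N(0,\sigma^2)$, and the law of $\Gamma$ is unchanged. By (5.4), the upper limit as $\delta\to0$ of the first term on the right of (5.7) is at most $4md_m\sigma_0/\sigma=d_m/16$.

Letting $\delta\to0$ in (5.7) gives $\mathbb E[\psi\operatorname{tr}\Phi]\le1/8$. On the event in the lemma, $\psi=1$ and $\operatorname{tr}\Phi\ge1/2$. This proves the claim. ∎

*Proof of Theorem 2.1(a).* Let $j_0$ be the largest integer with

$$
\rho^{-2j_0}\le\frac{\xi^m}{\nu N^{am}}. \tag{5.8}
$$

The right-hand side equals $(\xi N^{-a})^{m-2}N^{-4a}\epsilon^{-2}$, which is at least $1$. So $j_0\ge0$. Put $j=\min\{j_0,k\}$.

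Let $\mathcal G$ be the event on which all of the following hold:

- all outliers are at least $\epsilon$;
- (4.5) holds;
- $\|g_0\|^2\le CJ\nu$;
- the last $s-1$ columns of $\Gamma$ have squared Frobenius norm at most $Cms$.

For suitable $C$, we have $\Pr(\mathcal G)\ge0.9$. On $\mathcal G$,

$$
\det(I+\Gamma\Gamma^T)\le(1+Cms)^m(1+\|\gamma_0\|^2)\le\nu N^{Cm}.
$$

If $\lambda_{\min}(X)>\xi$ held at a point of $\mathcal G$, then Lemma 5.1, $\eta^2\xi\le1$ and (5.8) would give

$$
(\xi/2)^m\le\xi^mN^{(C-a)m}.
$$

This is false for large $a$. Hence $\lambda_{\min}(X)\le\xi$ throughout $\mathcal G$.

With probability at least $0.9-\frac13>\frac12$, the event $\mathcal G$ occurs and the solver succeeds. In that case $h=\Psi_jr$ satisfies $h(0)=\Psi_j(0)e_0$. By (5.2) and $\tau\le cm^{-3/2}$,

$$
\|\mathcal Ch\|=\|\Gamma*r\|\le C\tau\sqrt m\,\sigma\le\sigma_0,\qquad
\|h\|\le C\tau\sqrt J\,\rho^{-(k-j)}.
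$$

If the last bound were at most $\omega$, we would have $\Upsilon\le\sigma_0$ on this event, contradicting Lemma 5.2. Thus

$$
C\tau\sqrt J\,\rho^{-(k-j)}>\omega .
$$

For large $a$, (5.5) shows that this forces $k>j$, so $j=j_0$. Now fix $a$. The definitions of $j_0$ and $\omega$ yield

$$
\rho^{-k}\ge N^{-Cm}\,\frac{\xi^{m/2}}{\sqrt\nu}\cdot\frac{\sqrt\nu}{\epsilon\tau\sqrt\xi}
=N^{-Cm}\,\frac{\xi^{(m-1)/2}}{\epsilon\tau}.
$$

By (5.1), $\frac12\log\xi\ge\varpi-C\log N$. Taking logarithms completes the proof. ∎

*Proof of Theorem 2.1(c).* The upper bound is (3.1). Let $k=k_{\rm GM}$, so that $k\le CN$.

The first $k$ GMRES residual norms depend only on the moments, up to order $2k$, of the spectral measure of $(A,b)$. Replace the cluster part of that measure by its Gauss quadrature with at most $k+1$ nodes. This shows that an instance of any order has the same residual norms as an instance of order at most $m+k+1\le n$.

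Thus $k$ steps suffice in every dimension. Applying part (a) in a dimension at least $\max\{n,\epsilon^{-2}\}$ gives the lower bound. ∎

## 6. Conclusions

We have studied the number of matrix-vector products that small outlying eigenvalues force on any randomized solver. Under the assumptions of Theorem 2.1, GMRES is optimal up to an additive $O(m\log N)$ products when there is one outlier or when $n\ge\epsilon^{-2}$. In particular, the worst-case delay of order $\log\lambda$ caused by an outlier of size $1/\lambda$ cannot be removed by changing the solver.

When $n$ and $1/\tau$ are fixed powers of $1/\epsilon$ and the outliers are numerous, the optimal leading cost per outlier is $\varpi/|\log\rho|$. Below the threshold, it is attained by the shifted Galerkin matrix (3.2). It is strictly smaller than the cost of constructing an explicit spectrally equivalent preconditioner. In this model, leaving the outliers in place, as proposed in [12], is therefore provably the cheaper way to solve one system.

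The results have three limitations.

- The lower bounds concern algorithms that see only products with $A$. They do not restrict methods that use known near-null vectors, such as the constant pressures in [14], or the individual blocks of a saddle-point system.
- For $m\ge2$ and $n\ll\epsilon^{-2}$, we have not determined whether the square-root term in Theorem 2.1(b) is necessary. The exact cost for a fixed number of outliers, or for very small tolerances, is not settled here in that range.
- The solver of Section 3.3 is analyzed in exact arithmetic, and no numerical experiments are reported.

## Appendix A. Two auxiliary lemmas

**Lemma A.1.** *If $\nu\ge2s+8$, the joint density $f_W$ of $J$ independent standard $s\times s$ Wishart matrices with $\nu$ degrees of freedom is twice continuously differentiable, and*

$$
\mathbb E\|\nabla\log f_W\|^2\le Js^2/\nu .
$$

*Proof.* By independence, it suffices to take $J=1$. The density is proportional to $(\det W)^{(\nu-s-1)/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone and is zero elsewhere. The exponent is at least $4$, which gives the regularity and permits integration by parts. Hence

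$$
\mathbb E\|\nabla\log f_W\|^2
=\frac{\nu-s-1}4\,\mathbb E\big[(\operatorname{tr}W^{-1})^2+\operatorname{tr}W^{-2}\big]
\le\frac{\nu-s-1}2\,s^2\,\mathbb E\big[(W^{-1})_{11}^2\big].
$$

The variable $1/(W^{-1})_{11}$ is chi-squared with $\nu-s+1$ degrees of freedom. The right-hand side therefore equals $s^2/(2(\nu-s-3))$, which is at most $s^2/\nu$. ∎

**Lemma A.2.** *Let $u_1,u_2,\dots$ be an orthonormal basis of a finite-dimensional Euclidean space, with each $u_i$ chosen as a measurable function of $y_1,\dots,y_{i-1}$, where $y_i=(V,u_i)$. Then $V\mapsto y$ is a bijection that preserves Lebesgue measure.*

*Proof.* The inverse is $y\mapsto\sum_iy_iu_i$, and $\|y\|=\|V\|$. If $V$ is standard Gaussian, successive conditioning shows that $y$ is standard Gaussian. The Gaussian density is positive and depends only on the norm, so Lebesgue measure is preserved too. ∎
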